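\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ratio-Type Sparse Minimization: Sharp Null Space Conditions and a Convergent Nested ADMM without a Boundedness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratios of norms are scale-invariant substitutes for the $\ell_0$ norm in sparse recovery. This work strengthens the recovery and convergence theorems of Yu and Huang for the $\ell_{1/2}/\ell_2$ model. For $\ell_p/\ell_q$ minimization with $0<p\le1<q\le2$, we determine, to within one unit of sparsity, the lower bound on the ratio over the null space that guarantees exact and stable recovery. No separate null space property is needed. When one is available, we find the asymptotically optimal trade-off between the two conditions for $q=2$. For regularized $\ell_p/\ell_2$ minimization with $p<1$, we analyze the nested alternating direction method of multipliers (ADMM) with arbitrarily few warm-started inner steps. Its iterates can be unbounded. After adding a pivot step, which acts only finitely often, we prove convergence of the whole sequence for every full spark matrix, given large enough penalties and a starting point better than the origin. The rate is linear for every regularization parameter and almost every observation.
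\end{abstract}

\section{Introduction}

Compressed sensing seeks a sparse vector $x\in\R^n$ from observations $b\approx Ax$, where $A\in\R^{m\times n}$ and $m<n$. Since minimizing the number $\|x\|_0$ of nonzero entries is NP-hard, one minimizes a surrogate instead. The convex choice is $\|x\|_1$. Ratios such as $\ell_1/\ell_2$ \cite{RWDL} give up convexity in order to keep the scale invariance of $\|x\|_0$. For $0<p\le1<q<\infty$, put
\[
R_q(x)=\frac{\|x\|_p^p}{\|x\|_q^p},\qquad R_q(0)=1,\qquad R=R_2,\qquad \alpha=1-\frac pq .
\]
We study the two problems
\begin{subequations}
\begin{align}
&\min_x\ R_q(x)\quad\text{s.t.}\quad Ax=b,\label{con}\\
&\min_x\ \cH(x):=\zeta R(x)+\tfrac12\|Ax-b\|_2^2,\qquad\zeta>0.\label{unc}
\end{align}
\end{subequations}
Yu and Huang \cite{YH} investigated them with emphasis on $p=1/2$, $q=2$.

Recovery conditions for \eqref{con} involve the kernel ratio $\kappa(A)=\inf\{R_q(v):0\ne v\in\ker A\}$. For $q=2$, \cite[Theorem 3.4]{YH} shows that every $s$-sparse solution is a minimizer if $\kappa(A)\ge2s^{1-p^2/2}$ and $A$ also has an extended null space property (eNSP) with a prescribed constant $c<1/2$. Xu, Narayan, Tran and Webster \cite[Theorem 4.1]{XNTW} obtained exact recovery for $q=2$ from $\kappa(A)>3s^\alpha$. They noted the gap to the bound $2\sqrt s$ that suffices for $\ell_1$ minimization \cite{Zhang}. The case $p=1$ with general $q$ is treated in \cite{ZY}. The most general result known to us is \cite[Theorem 4.3]{YH2}, which covers all $p$ and $q$, again with the constant $3$, and makes no claim of sharpness.

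For \eqref{unc}, the algorithm of \cite{YH} is an ADMM whose $x$-subproblem is passed to an inner ADMM. Related splittings appear in \cite{RWDL,WTNL}, and other ADMM variants for fractional programs in \cite{Liu,Yuan}. The convergence theorems in \cite[Section 5.3]{YH} follow Tao's analysis of $\ell_1/\ell_2$ \cite{Tao}. They assume that the nonconvex $x$-subproblem is solved globally and that the iterates are bounded, and the inner loop is left for future research. The linear rate further assumes that the columns on the support of the limit are independent and that $\zeta$ is below a threshold depending on that limit.

Our contributions are the following.
\begin{enumerate}
\item[(i)] For $q\le2$, exact and stable recovery hold as soon as
\[
\kappa(A)>\max\{(2s)^\alpha,\ s^\alpha+(s-1)^\alpha\},
\]
a number below $2s^\alpha$. This removes the eNSP from \cite[Theorem 3.4]{YH}, lowers its exponent from $7/8$ to $3/4$ at $p=1/2$, and adds uniqueness. The constant $3$ of \cite{XNTW,YH2} is also improved for every finite $q>2$.
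\item[(ii)] The bound in (i) is optimal to within one unit of sparsity. Under the eNSP with constant $c$, the condition $(1-c)\kappa(A)>s^\alpha$ suffices for $q\le2$. For $q=2$ it is asymptotically optimal at every $c\in(0,1/2]$.
\item[(iii)] For every $p\in(0,1)$, we prove convergence of bounded runs of the warm-started nested ADMM with any number of inner steps, even one. We show that unbounded runs exist, and that a pivot step eliminates them for every full spark matrix.
\item[(iv)] With the pivot step, the columns on the limiting support are automatically independent. Convergence is linear for every $\zeta$ and almost every $b$. It is also linear for every $b$ when $\zeta$ is below a threshold that does not depend on the limit.
\end{enumerate}

Section \ref{sec:not} fixes notation and Section \ref{sec:model} treats recovery. Section \ref{sec:alg} states the algorithm, Section \ref{sec:conv} analyzes it, and Section \ref{sec:end} records what remains open.

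\section{Notation and preliminaries}\label{sec:not}

We write $\|\cdot\|=\|\cdot\|_2$, $P(x)=\|x\|_p^p$ and $t_+=\max\{t,0\}$. Absolute values and positive parts of vectors are taken entrywise. For an index set $T$, $x_T$ is the restriction of $x$ to $T$ and $A_T$ is the corresponding column submatrix. Both $P$ and $\|\cdot\|_q^p$ are subadditive. H\"older's inequality gives
\begin{equation}\label{holder}
P(v_T)\le|T|^\alpha\|v_T\|_q^p ,
\end{equation}
and $1\le R_q\le n^\alpha$.

Following \cite{YH}, $A$ has the eNSP with parameters $(s,c)$ if $P(v_T)\le cP(v)$ for all $v\in\ker A$ and $|T|\le s$. We also use
\[
\mu_s(A)=\inf\Big\{\frac{P(v_{T^c})}{\|v\|_q^p}:\ 0\ne v\in\ker A,\ |T|\le s\Big\}.
\]
The eNSP implies $\mu_s(A)\ge(1-c)\kappa(A)$. Our constants are
\[
C_q=\max\{1,2^{1-2/q}\},\qquad K_s=\max\{(2s)^\alpha,\ s^\alpha+C_q^p(s-1)^\alpha\}.
\]
Thus $K_s<3s^\alpha$ always, and $K_s<2s^\alpha$ for $q\le2$.

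A matrix has \emph{full spark} if any $m$ of its columns are linearly independent. Both families of sensing matrices tested in \cite{YH} have full spark almost surely. This is clear for Gaussian matrices. For oversampled DCT matrices, each maximal minor is an analytic function of the random sample points, and it is not identically zero because cosines of distinct positive frequencies are linearly independent.

We call $x^*$ \emph{stationary} for $\cH$ if $\cH(x)\ge\cH(x^*)+o(\|x-x^*\|)$, that is, if $0$ is a Fr\'echet subgradient. We use the \L ojasiewicz inequality \cite{Loj}: if $f$ is real analytic near $\bar x$, there are $\upsilon\in[1/2,1)$ and $C>0$ such that $|f(x)-f(\bar x)|^\upsilon\le C\|\nabla f(x)\|$ near $\bar x$.

\section{The analysis of the $\ell_p/\ell_q$ model}\label{sec:model}

\subsection{Exact and stable recovery}

The proofs in \cite{YH,YH2} apply triangle inequalities to the numerator and the denominator separately. We instead rescale the signal to the norm of its competitor and estimate only the entries at which it is the larger of the two.

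\begin{lemma}[One-sided rescaling]\label{lem:scale}
Let $x,z\ne0$ and $\beta=\|z\|_q/\|x\|_q$. Then
\[
\big\|(\beta|x|-|z|)_+\big\|_q\le C_q\|z-x\|_q .
\]
\end{lemma}

\begin{proof}
If $\beta\le1$, then $(\beta|x_i|-|z_i|)_+\le|z_i-x_i|$ for all $i$. Let $\beta>1$, and put $t=1/\beta$, $q'=q/(q-1)$ and $\nu=(1-t^{q'})^{q-1}$. We claim that
\begin{equation}\label{scalar}
C_q^{-q}(\xi-\eta)_+^q\le|\eta-t\xi|^q+\nu(\xi^q-\eta^q)\qquad\text{for all }\xi,\eta\ge0 .
\end{equation}
Taking $\xi=\beta|x_i|$, $\eta=|z_i|$ and summing over $i$ proves the lemma, since the terms containing $\nu$ cancel.

If $\eta\ge\xi$, then H\"older's inequality and $t^{q'}+\nu^{q'/q}=1$ give $t\xi+\nu^{1/q}(\eta^q-\xi^q)^{1/q}\le\eta$. Hence the right side of \eqref{scalar} is nonnegative.

If $\eta<\xi$, scale so that $\xi=1$ and put $d=1-\eta$. Then $1-\eta^q\ge d$. When $\eta\ge t$, we have $\nu\ge(1-t)^{q-1}\ge d^{q-1}$, so the right side is at least $d^q$. When $\eta<t$, write $t=\eta+dr$ with $0<r<1$, and put $\tilde r=(1-r^{q'})^{1/q'}$. Convexity gives $t^{q'}\le\eta+dr^{q'}$, whence $\nu\ge d^{q-1}\tilde r^{\,q}$. The right side of \eqref{scalar} is then at least $d^q(r^q+\tilde r^{\,q})$. This is at least $C_q^{-q}d^q$, because $1=\|(r,\tilde r)\|_{q'}\le C_q\|(r,\tilde r)\|_q$.
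\end{proof}

\begin{lemma}[Cone constraints]\label{lem:cone}
Let $x,z\ne0$ satisfy $R_q(z)\le R_q(x)$, and put $v=z-x$.
\begin{enumerate}
\item[(i)] If $|T|\le s$ and $\sigma=P(x_{T^c})$, then $P(v_{T^c})\le\big(C_q^ps^\alpha+\sigma/\|x\|_q^p\big)\|v\|_q^p+2\sigma$.
\item[(ii)] If $x$ is $s$-sparse, then $P(v)\le K_s\|v\|_q^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\beta$ as above, the hypothesis reads $P(z)\le\beta^pP(x)$. Hence
\begin{equation}\label{tail}
P(z_{T^c})\le\sum_{i\in T}\big(\beta^p|x_i|^p-|z_i|^p\big)+\beta^p\sigma\le\sum_{i\in T}(\beta|x_i|-|z_i|)_+^p+\beta^p\sigma .
\end{equation}

(i) By \eqref{holder} and Lemma \ref{lem:scale}, the last sum is at most $C_q^ps^\alpha\|v\|_q^p$. Now use $\beta^p\le1+\|v\|_q^p/\|x\|_q^p$ and $P(v_{T^c})\le P(z_{T^c})+\sigma$.

(ii) Take $T=\supp x$, so that $\sigma=0$ and $z_{T^c}=v_{T^c}$. If the last sum in \eqref{tail} has at most $s-1$ nonzero terms, then $P(v_{T^c})\le C_q^p(s-1)^\alpha\|v\|_q^p$. Adding $P(v_T)\le s^\alpha\|v\|_q^p$ proves the claim. Otherwise $\beta|x_i|>|z_i|$ for every $i\in T$, and
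\[
\sum_{i\in T}(\beta|x_i|-|z_i|)^q\le\sum_{i\in T}\big(\beta^q|x_i|^q-|z_i|^q\big)=\|v_{T^c}\|_q^q .
\]
Then \eqref{tail} and \eqref{holder} give $P(v)\le s^\alpha(\|v_T\|_q^p+\|v_{T^c}\|_q^p)\le(2s)^\alpha\|v\|_q^p$.
\end{proof}

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $0<p\le1<q<\infty$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\kappa(A)>K_s$;
\item[(b)] $\mu_s(A)>C_q^ps^\alpha$;
\item[(c)] $A$ has the eNSP with parameters $(s,c)$, and $(1-c)\kappa(A)>C_q^ps^\alpha$.
\end{enumerate}
Then every nonzero $s$-sparse $x$ is the unique global minimizer of \eqref{con} with $b=Ax$.
\end{theorem}

\begin{proof}
Condition (c) implies (b). Both (a) and (b) exclude nonzero $s$-sparse kernel vectors, so $0$ is infeasible. Suppose that $z\ne x$ is feasible and $R_q(z)\le R_q(x)$. Then $0\ne z-x\in\ker A$, and Lemma \ref{lem:cone} with $T=\supp x$ gives both $\kappa(A)\le K_s$ and $\mu_s(A)\le C_q^ps^\alpha$. This is a contradiction.
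\end{proof}

The same conditions give stability. Let $A^\dagger$ denote the pseudoinverse.

\begin{theorem}[Stable recovery]\label{thm:stable}
Let $x,z\ne0$ satisfy $R_q(z)\le R_q(x)$, and put $w=A^\dagger A(z-x)$.
\begin{enumerate}
\item[(i)] If $x$ is $s$-sparse and $\kappa(A)>K_s$, then $\|z-x\|_q^p\le2n^\alpha\|w\|_q^p/(\kappa(A)-K_s)$.
\item[(ii)] Let $\sigma=\min_{|T|\le s}P(x_{T^c})$. If $\omega:=\mu_s(A)-C_q^ps^\alpha-\sigma/\|x\|_q^p>0$, then
\[
\|z-x\|_q^p\le2\big(\sigma+n^\alpha\|w\|_q^p\big)/\omega .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v=z-x$. Since $v-w\in\ker A$ and $\kappa(A)\le n^\alpha$,
\[
P(v)\ge P(v-w)-P(w)\ge\kappa(A)\big(\|v\|_q^p-\|w\|_q^p\big)-n^\alpha\|w\|_q^p\ge\kappa(A)\|v\|_q^p-2n^\alpha\|w\|_q^p .
\]
In the same way, $P(v_{T^c})\ge\mu_s(A)\|v\|_q^p-2n^\alpha\|w\|_q^p$ for $|T|\le s$. Compare these bounds with Lemma \ref{lem:cone}.
\end{proof}

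If $\|Ax-b\|\le\epsilon<\|b\|$, the theorem applies to any minimizer $z$ of $R_q$ subject to $\|Az-b\|\le\epsilon$, and $\|w\|_q\le2\|A^\dagger\|_{2\to q}\,\epsilon$. For sparse $x$ the error is therefore $O(\epsilon)$. By comparison, \cite[Theorem 3.5]{YH} allows a second case in which the bound does not vanish with the noise.

\subsection{Sharpness of the conditions}

Call $A$ \emph{$s$-deficient} if the conclusion of Theorem \ref{thm:exact} fails for it. Let $\kappa_s^*$ be the supremum of $\kappa(A)$ over $s$-deficient matrices of all sizes. This is the smallest number that can replace $K_s$ in (a).

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For $q\le2$, we have $\max\{(2s)^\alpha,2(s-1)^\alpha\}\le\kappa_s^*\le K_s<\kappa_{s+1}^*$. For $q=2$, moreover,
\[
0\le K_s-\kappa_s^*\le s^{p/2}-(s-1)^{p/2}.
\]
\item[(ii)] For every $q>1$, every $\varepsilon>0$ and all large $s$, some $s$-deficient $A$ has $\mu_s(A)>(1-\varepsilon)C_q^ps^\alpha$.
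\item[(iii)] For $q=2$, every $c\in(0,1/2]$, every $\varepsilon>0$ and all large $s$, some $s$-deficient $A$ has the eNSP with parameters $(s,c)$ and satisfies $(1-c)\kappa(A)>(1-\varepsilon)s^\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf 1_j$ and $\mathbf 0_j$ be the all-ones and zero vectors in $\R^j$. If $\ker A$ is spanned by $(\mathbf 1_s,-\mathbf 1_s)$, then $(\mathbf 1_s,\mathbf 0_s)$ and $(\mathbf 0_s,\mathbf 1_s)$ have equal images and equal ratios. Hence $\kappa_s^*\ge(2s)^\alpha$, and in particular $\kappa_1^*=K_1$.

Now let $N=s-1\ge1$. For $M>0$ and $h\ge0$, put
\[
\beta_0=\frac{M+h}{(M^q+N)^{1/q}},\qquad D=\beta_0^p(M^p+N)-(M+h)^p .
\]
When $D>0$, consider
\[
x=(M,\mathbf 1_N,\mathbf 0_J),\qquad z=\big(M+h,\mathbf 0_N,(D/J)^{1/p}\mathbf 1_J\big).
\]
Then $P(z)=\beta_0^pP(x)$ and $\|z\|_q>\beta_0\|x\|_q$, so $R_q(z)<R_q(x)$. Any $A$ whose kernel is spanned by $z-x$ is therefore $s$-deficient. The last block of $z$ contributes $D$ to $P$, while its $\ell_q$ norm tends to $0$ as $J\to\infty$. Writing $c(A)$ for the least eNSP constant of order $s$, we obtain in this limit
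\begin{equation}\label{limits}
\kappa(A)\to\frac{h^p+N+D}{(h^q+N)^{p/q}},\qquad
\mu_s(A)\to\frac{D}{(h^q+N)^{p/q}},\qquad
c(A)\to\frac{h^p+N}{h^p+N+D}.
\end{equation}

(i) For $h=0$ and $M\to\infty$, we have $D=N+O(M^{p-q})$, so $\kappa_s^*\ge2(s-1)^\alpha$. For $q\le2$ this also gives $\kappa_{s+1}^*\ge2s^\alpha>K_s$. The bound $\kappa_s^*\le K_s$ is Theorem \ref{thm:exact}. For $q=2$, take $h=1$ and $M=N$. Then $\beta_0^2=s/N$ and $D=s^{p/2}(N^\alpha+N^{p/2}-s^{p/2})>0$. By \eqref{limits},
\[
\kappa_s^*\ge s^\alpha+N^\alpha-(s^{p/2}-N^{p/2}).
\]
Together with $\kappa_s^*\ge(2s)^\alpha$, this proves (i).

(ii) Fix $t>0$ and take $h=tN^{1/q}$, $M=t^{1-q'}N^{1/q}$. Then $\beta_0=(1+t^{q'})^{1/q'}$ and $D=\beta_0^pN+O(N^{p/q})$. Letting $J\to\infty$ and then $s\to\infty$ gives
\[
\mu_s(A)/s^\alpha\to\big(\|(1,t)\|_{q'}/\|(1,t)\|_q\big)^p .
\]
The limit equals $C_q^p$ at $t=1$ if $q\ge2$, and it tends to $C_q^p=1$ as $t\to0$ if $q<2$.

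(iii) For $q=2$, the same family gives $c(A)\to c_t:=1/(1+(1+t^2)^{p/2})$ and $\kappa(A)/s^\alpha\to1/(1-c_t)$. As $t$ varies, $c_t$ covers $(0,1/2)$. Choose $c_t<c$ close enough to $c$.
\end{proof}

\begin{remark}
We have $\kappa_s^*=K_s$ whenever $K_s=(2s)^\alpha$. For $q=2$ the gap $K_s-\kappa_s^*$ tends to zero as $s\to\infty$. For example, if $p=1/2$, $q=2$ and $s=10$, then $10.77<\kappa_s^*<10.82$. The earlier thresholds are about $16.87$ in \cite{XNTW,YH2}, and about $15.00$ together with the eNSP in \cite{YH}.
\end{remark}

\section{Algorithmic scheme}\label{sec:alg}

From now on $q=2$ and $0<p<1$. Put
\[
g(x)=\tfrac12\|Ax-b\|^2,\qquad Q=A^\top A,\qquad L=\|A\|^2,\qquad\psi(u)=\|u\|^{-p}.
\]

\subsection{The nested ADMM iteration}

The splittings $x=y$ and $x=u$ of \cite{YH} lead to the augmented Lagrangian
\[
\cL=\zeta P(x)\psi(u)+\ip{\vartheta}{x-u}+\frac\gamma2\|x-u\|^2+g(y)+\ip{\lambda}{x-y}+\frac\rho2\|x-y\|^2
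\]
of the \emph{state} $(x,u,\vartheta,y,\lambda)$. An \emph{inner step} is
\begin{equation}\label{inner}
\begin{gathered}
x^+\in\argmin_{x'}\cL(x',u,\vartheta,y,\lambda),\qquad
u^+\in\argmin_{u'\ne0}\cL(x^+,u',\vartheta,y,\lambda),\\
\vartheta^+=\vartheta+\gamma(x^+-u^+),
\end{gathered}
\end{equation}
and an \emph{outer step} is
\begin{equation}\label{outer}
y^+=\argmin_{y'}\cL(x,u,\vartheta,y',\lambda),\qquad\lambda^+=\lambda+\rho(x-y^+).
\end{equation}
The $x$-update is separable, and for $p=1/2$ it is half thresholding \cite{XCXZ}. The $u$-update rescales $d=x^++\vartheta/\gamma$ by the root $t>1$ of $\gamma t^{p+1}(t-1)\|d\|^{p+2}=p\zeta P(x^+)$. The $y$-update solves a linear system.

\subsection{A pivot step}

Local minimizers of $\ell_p$ \cite{GJY} and of $\ell_1/\ell_2$ \cite[Theorems 5 and 6]{TZ} use independent columns, by a concavity argument within an orthant. For a ratio, descent inside an affine solution set may run off to infinity. We therefore apply that argument in the linear span of the solution set, and return to the set by a rescaling whose factor may be negative.

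\begin{lemma}[Pivot]\label{lem:pivot}
Let $A$ have full spark, $Ax\ne0$ and $\|x\|_0>m$. Let $\tau_x$ be the least modulus of a nonzero entry of $x$. By solving at most $n-m$ homogeneous linear systems, one can find $x'$ with
\[
Ax'=Ax,\qquad\|x'\|_0\le m,\qquad R(x')\le\big(1-\tau_x^2/\|x\|^2\big)^{p/2}R(x).
\]
\end{lemma}

\begin{proof}
The subspace $W=\{z:Az\in\operatorname{span}(Ax)\}$ has codimension $m-1$. Let $z\in W$ with $\|z\|_0>m$. The vectors of $W$ supported in $\supp z$ form a space of dimension at least two. Choose a two-dimensional subspace of it containing $z$. This plane meets the closed orthant of $z$ in a pointed polyhedral cone, with $z$ in its relative interior. So $z=z^1+z^2$ with nonzero $z^1,z^2$ on the two boundary rays, and each $z^j$ vanishes at some index of $\supp z$. The reverse Minkowski and Cauchy--Schwarz inequalities give
\[
\|z\|_p\ge\|z^1\|_p+\|z^2\|_p,\qquad
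\|z\|^2=\ip{z}{z^1}+\ip{z}{z^2}\le\sqrt{\|z\|^2-\tau_z^2}\,\big(\|z^1\|+\|z^2\|\big).
\]
Hence $R(z^j)\le(1-\tau_z^2/\|z\|^2)^{p/2}R(z)$ for at least one $j$.

Start from $z=x$ and replace $z$ by this $z^j$ until $\|z\|_0\le m$. Full spark gives $Az\ne0$, so $Az=tAx$ with $t\ne0$. Take $x'=z/t$.
\end{proof}

To \emph{reset at} $z\ne0$ means to set $x=u=y=z$, $\vartheta=\zeta P(z)\nabla\psi(z)$ and $\lambda=\nabla g(z)$.

\begin{algo}[Nested ADMM with pivots]\label{alg}
Reset at $x_0$. For $k=1,2,\dots$:
\begin{enumerate}
\item From the current state, perform any finite positive number of inner steps \eqref{inner}.
\item Perform one outer step \eqref{outer}.
\item If $\|x\|_0>m$, reset at the point $x'$ of Lemma \ref{lem:pivot}.
\end{enumerate}
Denote the resulting state by $(x_k,u_k,\vartheta_k,y_k,\lambda_k)$.
\end{algo}

Without Step 3, this is the nested method of \cite{YH}, with the inner variables carried over between iterations and the same penalty $\gamma$ in all inner updates. The number of inner steps may vary with $k$ according to any rule.

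\section{Convergence analysis}\label{sec:conv}

\subsection{Existence of solutions}

Earlier existence results for ratio models require a sufficiently sparse solution together with a spherical section property \cite{TZ,ZYP}, or a small $\zeta$ \cite{YH}. For full spark matrices neither is needed.

\begin{theorem}
If $A$ has full spark, then \eqref{unc} has an $m$-sparse global minimizer for every $b$ and every $\zeta>0$.
\end{theorem}

\begin{proof}
If $Ax=0$, then $\cH(x)\ge\cH(0)$. With Lemma \ref{lem:pivot}, this shows that the infimum may be taken over the closed set of $m$-sparse vectors. On that set $\cH$ is lower semicontinuous and, by full spark, coercive.
\end{proof}

\subsection{Sufficient descent and boundedness}

For the rest of the section we assume
\begin{equation}\label{ass}
\rho>L,\qquad h_0:=\cH(x_0)<\cH(0).
\end{equation}
Such an $x_0$ is available whenever $A^\top b\ne0$, as assumed in \cite{YH}: take the least squares fit of $b$ by one column that is not orthogonal to it. Any solution of $Ax=b$ also qualifies if $2\zeta(n^\alpha-1)<\|b\|^2$. If $\cH(z)\le h_0$, then $g(z)\le h_0-\zeta<g(0)$. Hence $Az\ne0$ and $\|z\|\ge r_0$ for a fixed $r_0>0$.

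As is usual for nonconvex ADMM \cite{LP,Tao}, we modify $\cL$ to obtain a merit function. Let $\cM=F(x,u)+G(x,y)$, where
\begin{align*}
F(x,u)&=\zeta P(x)\big[\psi(u)+\ip{\nabla\psi(u)}{x-u}\big]+\gamma\|x-u\|^2,\\
G(x,y)&=g(y)+\ip{\nabla g(y)}{x-y}+\tfrac\rho2\|x-y\|^2=g(x)+\tfrac12\ip{(\rho I-Q)(x-y)}{x-y}.
\end{align*}
Call a state \emph{admissible} if $u\ne0$, $\cM\le h_0$, and
\begin{equation}\label{adm}
\begin{gathered}
\vartheta=\zeta P(x)\nabla\psi(u),\qquad\lambda=\nabla g(y),\\
\tfrac\gamma2\|x-u\|^2\le F(x,u)-\zeta R(x)\le\tfrac{3\gamma}2\|x-u\|^2 .
\end{gathered}
\end{equation}
At an admissible state, $\cM=\cL+\frac\gamma2\|x-u\|^2$ and
\begin{equation}\label{level}
\cH(x)+\frac\gamma2\|x-u\|^2+\frac{\rho-L}2\|x-y\|^2\le\cM\le h_0 .
\end{equation}
A reset at $z$ with $\cH(z)\le h_0$ gives an admissible state with $\cM=\cH(z)$.

The difficulty in the inner loop is that $\vartheta$ contains the non-Lipschitz factor $P(x)$. We bound the change of this factor by the descent achieved in the $x$-update.

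\begin{lemma}[Inner descent]\label{lem:inner}
There is $\gamma_0$, depending only on $(A,b,p,\zeta,\rho,h_0)$, with the following property. For $\gamma\ge\gamma_0$, an inner step from an admissible state is well defined and gives an admissible state. Moreover $\|x^+-x\|\le\|x\|/4$ and
\begin{equation}\label{descent}
\cM^+\le\cM-\frac\gamma8\big(\|u^+-u\|^2+\|x-u\|^2+\|x^+-u^+\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants that depend only on the listed data, and not on the state or on $\gamma\ge1$. We enlarge $\gamma_0$ finitely many times. Write $r=x-u$, $r^+=x^+-u^+$, $\Delta x=x^+-x$ and $\Delta u=u^+-u$.

Let $B$ be the closed ball with center $x$ and radius $\|x\|/4$. We have $P(z)\le n\|z\|^p$ and $\|x\|\ge r_0$, and $\psi$ is homogeneous of degree $-p$. Therefore
\begin{equation}\label{ball}
\zeta P(z)\big(\psi(z')+\|\nabla\psi(z')\|+\|\nabla^2\psi(z')\|\big)\le C\qquad(z,z'\in B).
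\end{equation}

\emph{Step 1: the updates stay in $B$.} By \eqref{level}, $\|r\|\le C\gamma^{-1/2}$, so $u\in B$ and $\|\vartheta\|\le C$. The same inequality bounds $\|x-y\|$ and $g(x)$, and hence $\lambda=\nabla g(y)$. Thus $w=\vartheta+\gamma r+\lambda+\rho(x-y)$ satisfies $\|w\|\le C\sqrt\gamma$. The $x$-update minimizes a continuous coercive function and lowers $\cL$ by
\begin{equation}\label{delta}
\delta=\zeta\psi(u)\big(P(x)-P(x^+)\big)-\ip{w}{\Delta x}-\frac{\rho+\gamma}2\|\Delta x\|^2\ge0 .
\end{equation}
It follows that $\delta+\frac\gamma2\|\Delta x\|^2\le C+C\sqrt\gamma\|\Delta x\|$, and so
\begin{equation}\label{apriori}
\|\Delta x\|\le C\gamma^{-1/2},\qquad\delta\le C .
\end{equation}
In particular $x^+\in B$ and $x^+\ne0$.

The $u$-update minimizes $\phi(u')=\zeta P(x^+)\psi(u')+\frac\gamma2\|u'-x^+-\vartheta/\gamma\|^2$. This function tends to infinity at $0$ and at infinity, so a minimizer exists. From $\phi(u^+)\le\phi(x^+)\le C$ we get $\|r^+\|\le C\gamma^{-1/2}$, so $u^+\in B$. The equation $\nabla\phi(u^+)=0$ reads $\vartheta^+=\zeta P(x^+)\nabla\psi(u^+)$. Taylor's formula and \eqref{ball} give
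\[
\big|F(x^+,u^+)-\zeta R(x^+)-\gamma\|r^+\|^2\big|\le C\|r^+\|^2 .
\]
Hence the new state satisfies \eqref{adm}.

\emph{Step 2: the change of $\cM$.} By \eqref{ball}, $\nabla^2\phi\succeq\frac\gamma2I$ on $B$. So the $u$-update lowers $\cL$ by at least $\frac\gamma4\|\Delta u\|^2$. The multiplier update raises $\cL$ by $\gamma\|r^+\|^2$. With $\Lambda=\delta+\gamma\|\Delta u\|^2+\gamma\|r\|^2$, we obtain
\begin{equation}\label{change}
\cM^+-\cM\le-\tfrac14\Lambda+\tfrac32\gamma\|r^+\|^2 .
\end{equation}

\emph{Step 3: the multiplier increment.} We have
\[
\gamma r^+=\vartheta^+-\vartheta=\zeta P(x^+)\big(\nabla\psi(u^+)-\nabla\psi(u)\big)+\zeta\big(P(x^+)-P(x)\big)\nabla\psi(u).
\]
The first term has norm at most $C\|\Delta u\|$. For the second, $\|\nabla\psi(u)\|=p\psi(u)/\|u\|\le C\psi(u)$, while \eqref{delta} and \eqref{apriori} give
\[
\zeta\psi(u)|P(x^+)-P(x)|\le\delta+C\sqrt\gamma\|\Delta x\|\le C\big(\sqrt\delta+\sqrt\gamma\|\Delta x\|\big).
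\]
Since $\Delta x=\Delta u+r^+-r$, we conclude that $\gamma\|r^+\|\le C\sqrt\Lambda+C\sqrt\gamma\|r^+\|$. For large $\gamma$ the last term can be absorbed on the left, and then $\gamma\|r^+\|^2\le C\Lambda/\gamma\le\Lambda/16$. Now \eqref{change} gives $\cM^+-\cM\le-\Lambda/8-\frac\gamma2\|r^+\|^2$. This proves \eqref{descent} and $\cM^+\le h_0$.
\end{proof}

\begin{lemma}[Outer descent]\label{lem:outer}
An outer step preserves admissibility, and
\[
\|x-y^+\|\le\tfrac12\|x-y\|,\qquad\cM^+\le\cM-\tfrac38(\rho-L)\|x-y\|^2 .
\]
\end{lemma}

\begin{proof}
Optimality in \eqref{outer} gives $\nabla g(y^+)=\lambda+\rho(x-y^+)=\lambda^+$. Subtracting $\lambda=\nabla g(y)$ yields $x-y^+=(\rho I+Q)^{-1}Q(x-y)$. This symmetric matrix has eigenvalues in $[0,1/2]$ and commutes with $\rho I-Q\succeq(\rho-L)I$. Both estimates follow, using the second formula for $G$.
\end{proof}

A pivot also preserves admissibility and does not raise $\cM$, since $\cH(x')\le\cH(x)\le\cM$. So for $\gamma\ge\gamma_0$ every state is admissible and $\cM\ge0$ never increases. We treat two settings together:
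\begin{enumerate}
\item[(I)] $A$ has full spark and Algorithm \ref{alg} is run as stated.
\item[(II)] $A$ is arbitrary, Step 3 is omitted, and $\{x_k\}$ is bounded, as assumed in \cite{YH}.
\end{enumerate}

\begin{lemma}\label{lem:finite}
Let $\gamma\ge\gamma_0$. In either setting, all values of $x,u,y$, including the inner ones, lie in a bounded set. The nonzero entries produced by the $x$-updates are bounded away from zero. Only finitely many pivots occur, and $\sgn(x_k)$ is eventually constant.
\end{lemma}

\begin{proof}
In setting (I), $x_k$ is $m$-sparse for $k\ge1$ and $g(x_k)\le h_0$, so $\{x_k\}$ is bounded. In both settings \eqref{level} now bounds $y_k$, then every $x$ in the next inner loop, where $y=y_k$, and then all values of $u$ and $y$. Let $r_1$ be a common bound on their norms.

As in the lower bound theory for $\ell_p$ regularization \cite{CXY}, a nonzero entry $t$ of $x^+$ satisfies the second-order condition $\zeta\psi(u)p(1-p)|t|^{p-2}\le\rho+\gamma$. Since $\psi(u)\ge r_1^{-p}$, this gives $|t|\ge\tau$ for a fixed $\tau>0$. By Lemma \ref{lem:pivot} and $R\ge1$, each pivot lowers $\cM$ by at least $\zeta\big(1-(1-\tau^2/r_1^2)^{p/2}\big)>0$. So there are finitely many pivots.

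Finally, summing \eqref{descent} shows that $\Delta x=\Delta u+r^+-r\to0$ along the sequence of all inner steps. A change of sign pattern between consecutive $x$-updates requires $\|\Delta x\|\ge\tau$, so it happens only finitely often.
\end{proof}

\subsection{Global convergence and convergence rate}

\begin{theorem}[Global convergence]\label{thm:global}
Let $0<p<1$ and $\zeta>0$, assume \eqref{ass}, and let $\gamma\ge\gamma_0$. In setting (I) or (II), the sequence $(x_k,u_k,\vartheta_k,y_k,\lambda_k)$ has finite length. The sequences $x_k,u_k,y_k$ converge to a common stationary point $x^*\ne0$ of $\cH$, and $\sgn(x_k)=\sgn(x^*)$ for all large $k$. In setting (I), $A_S^\top A_S\succ0$ for $S=\supp x^*$.
\end{theorem}

\begin{proof}
Constants may now depend on $\gamma$ and on the run. Take $k$ so large that pivots have ceased and the sign pattern is fixed. Let $S$ be its support, and let $\cH_S$ be the restriction of $\cH$ to the corresponding open orthant of $\R^S$. This function is real analytic, and by Lemma \ref{lem:finite} the points $x_k$ stay in a compact subset of its domain.

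Let $\cM_k$ be the merit value after iteration $k$, and put $d_k=(\cM_{k-1}-\cM_k)^{1/2}$, so that $d_k\to0$. Let $u$ be the value that enters the last inner step of iteration $k$. Lemmas \ref{lem:inner} and \ref{lem:outer} give
\begin{equation}\label{res}
\|u_k-u\|+\|x_k-u_k\|+\|x_k-y_{k-1}\|+\|x_k-y_k\|\le Cd_k .
\end{equation}
On the coordinates in $S$, optimality of the last $x$-update reads
\[
\zeta\psi(u)\nabla P(x_k)+\vartheta_k+\gamma(u_k-u)+\nabla g(y_{k-1})+\rho(x_k-y_{k-1})=0 .
\]
Therefore, again on $S$,
\begin{align*}
\nabla\cH_S(x_k)={}&\zeta\big(\psi(x_k)-\psi(u)\big)\nabla P(x_k)+\zeta P(x_k)\big(\nabla\psi(x_k)-\nabla\psi(u_k)\big)\\
&-\gamma(u_k-u)+(Q-\rho I)(x_k-y_{k-1}).
\end{align*}
Using \eqref{res} and \eqref{adm}, we obtain
\begin{equation}\label{grad}
\|\nabla\cH_S(x_k)\|\le Cd_k,\qquad0\le\cM_k-\cH(x_k)\le Cd_k^2 .
\end{equation}

We finish with the finite length argument of \cite{AB}. Let $h^*=\lim\cM_k$ and $E_k=\cM_k-h^*\ge0$. By \eqref{grad}, $\cH_S=h^*$ on the compact set of cluster points of $\{x_k\}$. Cover this set by finitely many \L ojasiewicz neighborhoods and take the largest exponent $\upsilon\in[1/2,1)$. For large $k$ we get $|\cH(x_k)-h^*|\le Cd_k^{1/\upsilon}$, and hence
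\begin{equation}\label{kl}
E_{k-1}=E_k+d_k^2\le Cd_k^{1/\upsilon}.
\end{equation}
If $E_{k-1}>0$, concavity gives
\[
E_{k-1}^{1-\upsilon}-E_k^{1-\upsilon}\ge(1-\upsilon)d_k^2/E_{k-1}^{\upsilon}\ge d_k/C .
\]
If $E_{k-1}=0$, then $d_k=0$. Thus $\sum_kd_k<\infty$.

By \eqref{res}, $\|y_k-y_{k-1}\|\le Cd_k$, and $x_k,u_k$ lie within $Cd_k$ of $y_k$. So these three sequences have finite length and a common limit $x^*$, which has the final sign pattern. By \eqref{adm} the multipliers are locally Lipschitz functions of them on this pattern, so they have finite length too.

By \eqref{grad}, $\nabla\cH_S(x^*)=0$. For $z$ near $x^*$, with $z_S$ extended by zeros,
\[
\cH(z)-\cH(z_S)\ge\zeta\psi(z)P(z_{S^c})-C\|z_{S^c}\|\ge0,
\]
because $p<1$. Hence $x^*$ is stationary. In setting (I) we have $|S|\le m$, so $A_S$ is injective.
\end{proof}

\begin{theorem}[Linear rate]\label{thm:rate}
In Theorem \ref{thm:global}, consider setting (I), or setting (II) with $A_S^\top A_S\succ0$. Then the state converges R-linearly in each of the following cases:
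\begin{enumerate}
\item[(i)] $\zeta>0$ is arbitrary, and $b$ lies outside a Lebesgue null set depending only on $(A,p,\zeta)$;
\item[(ii)] $b$ is arbitrary and $\zeta<\bar\zeta$, where $\bar\zeta>0$ depends only on $(A,b,p,x_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\nabla^2\cH_S(x^*)$ is nonsingular, Taylor's formula allows $\upsilon=1/2$. Then \eqref{kl} reads $E_{k-1}\le C(E_{k-1}-E_k)$, so $E_k$ and $d_k$ decay geometrically. By \eqref{res}, so does the distance to the limit. It remains to prove nonsingularity.

(i) We use a classical genericity argument; compare \cite{SR}. For each $S$ with $A_S$ injective, consider $\Phi_S(z)=\zeta\nabla R(z)+A_S^\top A_Sz$ on $(\R\setminus\{0\})^S$. By Sard's theorem, the critical values of this smooth map form a null set in $\R^S$. The linear map $b\mapsto A_S^\top b$ is onto, so the preimage of that set is null in $\R^m$. Exclude these finitely many preimages. Since $\Phi_S(x_S^*)=A_S^\top b$, the Jacobian $\nabla^2\cH_S(x^*)$ of $\Phi_S$ at $x_S^*$ is nonsingular.

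(ii) Note that \eqref{ass} implies $g(x_0)<g(0)$. We claim that, for small $\zeta$, the restricted Hessian is nonsingular at \emph{every} stationary point $z$ with independent support columns and $\cH(z)\le\cH(x_0)$. Suppose not. Then there is a sequence of such points $z$, with $\zeta\to0$, a common support $S$ and singular Hessians. We work in $\R^S$ and suppress the sequence index.

Since $g(z)\le g(x_0)+n\zeta$ and $A_S$ is injective, we may assume that $z\to\bar z$. Then $g(\bar z)<g(0)$, so $\bar z\ne0$. Put $U=\supp\bar z$, $V=S\setminus U$, $e=z-\bar z$ and $a=A_S^\top(A_S\bar z-b)$. Stationarity says
\begin{equation}\label{stat}
A_S^\top A_Se+a+\zeta\nabla R(z)=0,\qquad
\partial_iR(z)=p\sgn(z_i)|z_i|^{p-1}\psi(z)-\frac{pR(z)z_i}{\|z\|^2}.
\end{equation}
For $i\in U$, $\partial_iR(z)$ is bounded, so $a_i=0$. For $i\in V$, we have $e_i\partial_iR(z)=z_i\partial_iR(z)\ge0$ eventually. If $i\in V$ and $a_i\ne0$, then $\zeta|\partial_iR(z)|\to|a_i|$, so $|z_i|\le C\zeta^{1/(1-p)}$. Taking the inner product of \eqref{stat} with $e$ therefore gives $\|e\|^2\le C\zeta^{1/(1-p)}+C\zeta\|e\|$. Consequently
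\[
\|e\|\le C\big(\zeta+\zeta^{1/(2-2p)}\big)=o\big(\zeta^{1/(2-p)}\big),
\]
and $\zeta|z_i|^{p-2}\to\infty$ for every $i\in V$. Now
\[
\nabla^2\cH_S=A_S^\top A_S-\zeta p(1-p)\psi\operatorname{diag}(|z_i|^{p-2})
+\zeta\big(\nabla P\,\nabla\psi^\top+\nabla\psi\,\nabla P^\top+P\,\nabla^2\psi\big),
\]
and $\zeta\nabla P(z)$ is bounded by \eqref{stat}. So the $UU$ block tends to $A_U^\top A_U\succ0$, and the $UV$ block is bounded. The $VV$ block is a bounded matrix plus a diagonal matrix whose entries tend to $-\infty$. If $V\ne\emptyset$, the Schur complement of the $UU$ block is thus eventually negative definite. In either case the Hessian is eventually nonsingular, a contradiction.
\end{proof}

Without Step 3 the boundedness assumption cannot be dropped, even for a full spark matrix.

\begin{proposition}\label{prop:div}
Let $A=(1\ \ 2)$, $b=1$, $\zeta=1/8$ and $x_0=(-19,10)$. For every $p\in(0,1)$, $\rho>L=5$ and $\gamma\ge\gamma_0$, Algorithm \ref{alg} without Step 3 generates an unbounded sequence.
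\end{proposition}

\begin{proof}
Write $x=(e-2a,a)$, so that $Ax=e$. The function $\varphi(t)=(1+t^p)/(1+t^2)^{p/2}$ has negative derivative for $t>1$. We have $h_0=\zeta\varphi(1.9)<1/4<\cH(0)$, so \eqref{ass} holds.

If $\cH(x)\le h_0$, then $(e-1)^2/2<1/8$, so $1/2<e<3/2$. If in addition $a\ge2$, then
\[
\cH(x)=\zeta\varphi(2-e/a)+\tfrac12(e-1)^2\le\zeta\varphi(1.9),
\]
which forces $a\ge10e>5$. At such a point $\|x\|\le\sqrt5\,a$. By Lemma \ref{lem:inner}, the next inner iterate has $a^+\ge(1-\sqrt5/4)a>2$. By induction, all iterates lie in the closed region $a\ge5$, $1/2\le e\le3/2$. There $\cH$ is smooth and $\partial\cH/\partial a=\zeta\varphi'(2-e/a)\,e/a^2<0$, so the region contains no stationary point. By Theorem \ref{thm:global}, $\{x_k\}$ cannot be bounded.
\end{proof}

\begin{remark}[Exact subproblem solutions]
Theorems \ref{thm:global} and \ref{thm:rate} also hold for the idealized scheme analyzed in \cite{YH}. There Step 1 is replaced by $x^+\in\argmin\{\zeta R+G(\cdot,y)\}$, and we set $u^+=x^+$ and define $\vartheta^+$ by \eqref{adm}. This step preserves admissibility and does not raise $\cM$. Three estimates change in the proofs:
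\begin{itemize}
\item The bound on nonzero entries follows from $0\le\rho+\zeta\partial_i^2R(x^+)\le C-\zeta p(1-p)\psi(x^+)|x_i^+|^{p-2}$.
\item After the last pivot, Lemma \ref{lem:outer} gives $\|x_k-x_{k-1}\|\le C(d_k+d_{k-1})\to0$.
\item Optimality gives $\nabla\cH_S(x_k)=((Q-\rho I)(x_k-y_{k-1}))_S$, so \eqref{grad} holds without the first term of \eqref{res}.
\end{itemize}
Proposition \ref{prop:div} holds for this scheme when $\rho\ge6$, since \eqref{level} then gives $\|x^+-x\|\le\sqrt2$. For $m<n$, the penalty condition in \cite{YH} is $\rho>\frac{1+\sqrt5}2L$. The wider range $\rho>L$ is known for exact ADMM with a convex smooth term \cite{TP}.
\end{remark}

\section{Conclusions}\label{sec:end}

For $q\le2$, the kernel ratio needed for uniform $\ell_p/\ell_q$ recovery is asymptotic to $2s^{1-p/q}$, and we have located it to within one unit of sparsity. For $q=2$, an eNSP constant $c\le1/2$ lowers the leading factor to exactly $1/(1-c)$. On the algorithmic side, the nested ADMM does not need exact subproblem solutions. For full spark matrices, finitely many pivots replace the assumptions of bounded iterates and independent limiting columns.

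Some questions remain. We have not found $\kappa_s^*$ exactly for every $s$, nor its leading constant for $q>2$, and the noise constant in Theorem \ref{thm:stable} depends on $n$. The convergence theorems require $\cH(x_0)<\cH(0)$ and an inner penalty $\gamma_0$ that we have not optimized. They guarantee a stationary point, which need not be a global minimizer. The practical effect of the pivot step has not been tested numerically.

\end{document}
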